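# An approximate min-max theorem for packing spanning arborescences with a matroid constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Bérczi and Frank conjectured that Edmonds' theorem on packing spanning arborescences extends to digraphs with a matroid on the arcs leaving the root. The conjecture holds for a few classes of matroids and is false in general. We show that it fails by a constant factor, and by no more. Suppose that every vertex is reached by $\lambda\ge1$ arc-disjoint paths whose first arcs are independent. Then, for every matroid, there are more than $\lambda/4$ arc-disjoint spanning arborescences whose paths to each vertex have independent first arcs, and they can be found in polynomial time. On the other hand, for infinitely many $\lambda$ there are acyclic instances with at most $2(\lambda+1)/3$ such arborescences. The positive result follows from a packing theorem with two arbitrary matroids on the arcs leaving the root.

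## 1 Introduction

Let $D=(V+s,A)$ be a **rooted digraph**, that is, a digraph with a root $s$ that no arc enters. The arcs leaving $s$ are the **root arcs**. We study packings of spanning arborescences when an arbitrary matroid is given on the root arcs. The problem is NP-hard, and we prove an approximate min-max theorem for it.

An **$s$-arborescence** is a subtree of $D$ that contains $s$ and whose arcs are directed away from $s$. It is **spanning** if it contains all of $V$. A **packing** is a family of arc-disjoint $s$-arborescences. In a packing, a vertex $v$ **receives** the first arc of the path from $s$ to $v$ in each arborescence that contains $v$. Let $\mathcal M$ be a matroid on the root arcs. The packing is **$\mathcal M$-independent** if every vertex of $V$ receives an independent set, and **$\mathcal M$-based** if every vertex of $V$ receives a base.

Edmonds [9] proved that a packing of $k$ spanning $s$-arborescences exists whenever each vertex, taken alone, is reached by $k$ arc-disjoint paths. Durand de Gevigney, Nguyen and Szigeti [6] proved the same principle for $\mathcal M$-based packings. Király and Szigeti [17] added reachability and a second matroid that restricts the arcs entering each vertex. The weighted version of their problem was solved in [18].

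In the matroid theorems above the arborescences need not be spanning, and there may be very many of them. Bérczi and Frank conjectured that they can always be chosen spanning (see [2, 11]). Fortier, Király, Szigeti and Tanigawa [11] proved this for matroids of rank two, graphic matroids and transversal matroids. They also disproved it in general and showed that the decision problem is NP-complete. Accordingly, the result of [17] on spanning arborescences with several root arcs covers only those three classes. The variant in which each spanning arborescence has a single root arc is tractable (see [13, 17]), but it has a more restrictive condition.

We ask how much of the conjecture is true for all matroids. Let $\nu$ be the largest number of spanning $s$-arborescences in an $\mathcal M$-independent packing. Let $\lambda$ be the largest integer such that each vertex is reached by $\lambda$ arc-disjoint paths with independent first arcs. Clearly $\nu\le\lambda$, and the conjecture is equivalent to the assertion that $\nu=\lambda$ always holds. We know of no earlier lower bound on $\nu$ for general matroids that grows with $\lambda$. We prove that

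$$\lambda/4<\nu\le\lambda\qquad\text{whenever }\lambda\ge1,$$

and that $\nu\le 2(\lambda+1)/3$ can occur for arbitrarily large $\lambda$. The first bound also holds for the matroid-restricted packings of [17]. We do not determine the best constant.

The positive result is a special case of a theorem with two matroids on the root arcs, in which every vertex has to receive a common independent set. The second matroid records which spanning arborescence uses a root arc. In acyclic digraphs this is essentially the rainbow theorem of Drisko [5], Chappell [4] and Kotlar and Ziv [19]; see [3] for a recent strengthening. Directed cycles are the difficulty. The proof of the rainbow theorem revises its earlier choices, and on a cycle these choices have already been passed on to other vertices. We avoid this by finding a set of vertices of small in-degree that can be served all at once, with one common independent set.

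## 2 Definitions

Digraphs are finite and may have parallel arcs, and $V\neq\emptyset$. For disjoint vertex sets $Z$ and $X$, let $\partial_Z(X)$ be the set of arcs from $Z$ to $X$. Let $\partial(X)$ be the set of all arcs entering $X$. Thus $\partial(V)$ is the set of root arcs. For $X\subseteq V$, put
$$\varrho(X)=|\partial_{V-X}(X)|,$$
the number of non-root arcs entering $X$. The subgraph induced by $Y$ is $D[Y]$. An **$s$-one-arborescence** is an $s$-arborescence with exactly one root arc.

The rank function of a matroid $\mathcal M$ is $r_{\mathcal M}$, and $\mathrm{Span}_{\mathcal M}(Q)=\{e: r_{\mathcal M}(Q+e)=r_{\mathcal M}(Q)\}$. The **truncation** of $\mathcal M$ to rank $k$ has rank function $\min\{r_{\mathcal M},k\}$. In algorithms, matroids are given by independence oracles.

For a matroid $\mathcal M$ on $\partial(V)$, let $\nu(D,\mathcal M)$ be the number $\nu$ of the introduction, and put
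$$\lambda(D,\mathcal M)=\min\{r_{\mathcal M}(\partial_s(X))+\varrho(X):\ \emptyset\ne X\subseteq V\}.$$
Among $m$ arc-disjoint paths from $s$ to a vertex of $X$, at least $m-\varrho(X)$ start with an arc of $\partial_s(X)$. Hence $\nu(D,\mathcal M)\le\lambda(D,\mathcal M)$. The same observation and Theorem 3.3 below, applied to a truncation, show that $\lambda(D,\mathcal M)$ is the number $\lambda$ of the introduction.

Finally, let $\mathcal L$ be a matroid on $A$ that is a direct sum of matroids on the sets $\partial(v)$, $v\in V$. A packing is **$\mathcal L$-restricted** if the set of all its arcs is independent in $\mathcal L$.

## 3 Results

We first state the earlier results that we use or extend. The first two are due to Edmonds.

**Theorem 3.1** ([9]). *A rooted digraph $D=(V+s,A)$ has a packing of $k$ spanning $s$-arborescences if and only if $|\partial(X)|\ge k$ for all $\emptyset\ne X\subseteq V$.*

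**Theorem 3.2** ([8]). *For matroids $\mathcal M$ and $\mathcal N$ on a set $J$, the largest size of a common independent set is $\min\{r_{\mathcal M}(F)+r_{\mathcal N}(J-F):F\subseteq J\}$.*

The next two concern arborescences that need not be spanning.

**Theorem 3.3** ([6]). *Let $\mathcal M$ be a matroid of rank $k$ on $\partial(V)$. An $\mathcal M$-based packing exists if and only if*
$$r_{\mathcal M}(\partial_s(X))+\varrho(X)\ge k\quad\text{for all }\emptyset\ne X\subseteq V.\tag{1}$$

**Theorem 3.4** ([17, Corollary 3.7]). *Let $\mathcal M$ be a matroid of rank $k$ on $\partial(V)$, and let $\mathcal L$ be a direct sum of matroids on the sets $\partial(v)$. An $\mathcal M$-based $\mathcal L$-restricted packing exists if and only if $r_{\mathcal M}(F)+r_{\mathcal L}(\partial(X)-F)\ge k$ for all $\emptyset\ne X\subseteq V$ and $F\subseteq\partial_s(X)$.*

For spanning arborescences the following was known.

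**Theorem 3.5** ([11]). *If $\mathcal M$ has rank two, or is graphic or transversal, then (1) implies that there is an $\mathcal M$-based packing of spanning $s$-arborescences. For general matroids it does not, and deciding whether such a packing exists is NP-complete.*

We also recall the rainbow theorem for two matroids.

**Theorem 3.6** ([19]). *Given $2k-1$ common independent sets of size $k$ in two matroids, not necessarily distinct, one can pick one element from each of some $k$ of them so as to obtain a common independent set of size $k$.*

Our main result is the following.

**Theorem 3.7.** *Let $D=(V+s,A)$ be a rooted digraph, $\mathcal M$ and $\mathcal N$ two matroids on $\partial(V)$, and $k\ge2$. Suppose that, for all $\emptyset\ne X\subseteq V$ and $F\subseteq\partial_s(X)$,*
$$r_{\mathcal M}(F)+r_{\mathcal N}(\partial_s(X)-F)\ge k\qquad\text{or}\qquad r_{\mathcal M}(F)+\varrho(X)\ge 4k-4.\tag{2}$$
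*Then there is a packing of $s$-one-arborescences in which every vertex of $V$ receives a common independent set of size $k$. If $D$ is acyclic, then $4k-4$ can be replaced by $2k-1$.*

For $|V|=1$ this is the nontrivial direction of Theorem 3.2. The acyclic statement contains Theorem 3.6: take one vertex for each of the given sets, with root arcs for its elements, and join each of these vertices to one further vertex.

Drisko's example shows that $2k-1$ is best possible here. Let the root arcs entering $u$ and $u'$ represent the two perfect matchings of a cycle of length $2k$, and let the common independent sets be the matchings. A vertex $w$ entered by $k-1$ arcs from each of $u$ and $u'$ cannot receive a perfect matching.

Taking a suitable partition matroid as $\mathcal N$ gives spanning arborescences.

**Theorem 3.8.** *Let $D=(V+s,A)$ be a rooted digraph, $\mathcal M$ a matroid on $\partial(V)$, and $k\ge2$. Suppose that, for all $\emptyset\neq X\subseteq V$,*
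$$r_{\mathcal M}(\partial_s(X))\ge k\qquad\text{or}\qquad r_{\mathcal M}(\partial_s(X))+\varrho(X)\ge4k-4.\tag{3}$$
*Then there is an $\mathcal M$-independent packing of $k$ spanning $s$-arborescences. If $D$ is acyclic, then $4k-4$ can be replaced by $2k-1$.*

When $\mathcal M$ has rank $k$, this packing is $\mathcal M$-based, as the conjecture of Bérczi and Frank requires. Theorem 3.8 also yields the approximate min-max theorem.

**Corollary 3.9.** *If $\lambda=\lambda(D,\mathcal M)\ge1$, then $\lfloor\lambda/4\rfloor+1\le\nu(D,\mathcal M)\le\lambda$. If $D$ is acyclic, then $\nu(D,\mathcal M)\ge\lceil\lambda/2\rceil$.*

With Theorem 3.4 we obtain a version of [17, Corollary 3.9] that is approximate but valid for all matroids.

**Corollary 3.10.** *Let $\mathcal M$ be a matroid on $\partial(V)$, and let $\mathcal L$ be a direct sum of matroids on the sets $\partial(v)$. Suppose that*
$$\lambda'=\min\{r_{\mathcal M}(F)+r_{\mathcal L}(\partial(X)-F):\ \emptyset\ne X\subseteq V,\ F\subseteq\partial_s(X)\}$$
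*is positive. Then the largest number of spanning $s$-arborescences in an $\mathcal M$-independent $\mathcal L$-restricted packing is at least $\lfloor\lambda'/4\rfloor+1$ and at most $\lambda'$.*

For two matroids on the root arcs, serving all vertices together also costs only a constant factor.

**Corollary 3.11.** *Let $\mathcal M$ and $\mathcal N$ be matroids on $\partial(V)$, and let $k\ge2$. Suppose that each vertex of $V$ is reached from $s$ by $5k-5$ arc-disjoint paths whose first arcs form a common independent set. Then there is a packing in which every vertex of $V$ receives a common independent set of size $k$.*

Our second main result shows that a constant factor must be lost.

**Theorem 3.12.** *In both statements below, $D$ is acyclic and $\mathcal M$ is representable over a prime field.*

*(a) For all $k\ge3$ and $t\ge1$ there is an instance $(D,\mathcal M)$, with $\mathcal M$ of rank $k$, that has the following properties. Every $\emptyset\ne X\subseteq V$ satisfies $r_{\mathcal M}(\partial_s(X))=k$ or $\varrho(X)\ge2k-3$. Yet every $\mathcal M$-based packing consists of more than $t$ arborescences, spanning or not.*

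*(b) For all $k\ge4$ there is an instance with $\lambda(D,\mathcal M)=\lfloor3k/2\rfloor-2$ and $\nu(D,\mathcal M)\le k-1$. In particular, $\nu(D,\mathcal M)\le 2(\lambda(D,\mathcal M)+1)/3$.*

The instances in (a) satisfy (1). Hence, already in rank three, the number of arborescences needed in Theorem 3.3 is unbounded. Taking $t=k$ in (a) shows that, for $k\ge3$, the acyclic constant $2k-1$ in Theorem 3.8 is within one of the best possible.

## 4 Preliminaries

### 4.1 Lemmas for the packing theorem

The first lemma provides the sets that will be served at once. Its counting step is a form of the Helly-type property of deficient sets known from source location [1, 15].

**Lemma 4.1.** *Let $H$ be a digraph on a nonempty vertex set $U$, and let $k\ge2$. There are a set $Y\subseteq U$ and a vertex $z\in Y$ such that*
$$|\partial_{U-Y}(Y)|\le2k-3\qquad\text{and}\qquad|\partial_{Y-Z}(Z)|\ge k\ \text{ for all }\emptyset\ne Z\subseteq Y-z.$$

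*Proof.* Let $Y$ be a minimal nonempty set with $|\partial_{U-Y}(Y)|\le2k-3$. It exists because $U$ has in-degree $0$. Call a nonempty set $Z\subseteq Y$ **deficient** if $|\partial_{Y-Z}(Z)|\le k-1$. We have to show that some vertex $z$ lies in all deficient sets.

Suppose not. Take an inclusionwise minimal family $Z_1,\dots,Z_m$ of deficient sets with empty intersection, so that $m\ge2$. The sets $Y_i=\bigcap_{j\ne i}Z_j$ are nonempty and pairwise disjoint. Hence they are proper subsets of $Y$, and every arc enters at most one of them.

An arc that enters $Y_i$ either enters $Y$, or has its tail in $Y$ and enters some $Z_j$. Therefore
$$\sum_{i=1}^m|\partial_{U-Y_i}(Y_i)|\le 2k-3+m(k-1).$$
So some $Y_i$ has in-degree at most $\lfloor(2k-3)/2\rfloor+k-1=2k-3$. This contradicts the minimality of $Y$. $\square$

The second lemma is the progress step behind Theorem 3.6, written in terms of Theorem 3.2. Let $\mathcal M$ and $\mathcal N$ be matroids on a set $E$. For $J\subseteq E$, let $\mu(J)$ be the largest size of a common independent subset of $J$. A set $F\subseteq J$ is a **cover** of $J$ if $r_{\mathcal M}(F)+r_{\mathcal N}(J-F)=\mu(J)$.

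By Theorem 3.2, the covers are the minimizers of a submodular function. Their union $F_J$ is therefore a cover. Put
$$q(J)=r_{\mathcal N}(J-F_J),\qquad \Phi(J)=\mathrm{Span}_{\mathcal M}(F_J)\cup\mathrm{Span}_{\mathcal N}(J-F_J).$$
Then $r_{\mathcal M}(F_J)=\mu(J)-q(J)$ and $J\subseteq\Phi(J)$. Moreover, $\Phi(J)$ contains no common independent set of size larger than $\mu(J)$.

**Lemma 4.2.** *If $x\in E-\Phi(J)$ and $\mu(J+x)=\mu(J)$, then $q(J+x)>q(J)$.*

*Proof.* Let $F'=F_{J+x}$ and $F=F'-x$. Then
$$\mu(J)\le r_{\mathcal M}(F)+r_{\mathcal N}(J-F)\le r_{\mathcal M}(F')+r_{\mathcal N}((J+x)-F')=\mu(J).$$
Equality holds throughout. Thus $F$ is a cover of $J$, we have $r_{\mathcal N}(J-F)=q(J+x)$, and $x$ lies in $\mathrm{Span}_{\mathcal M}(F)\cup\mathrm{Span}_{\mathcal N}(J-F)$.

Since $F\subseteq F_J$, we get $q(J+x)\ge q(J)$ and $\mathrm{Span}_{\mathcal M}(F)\subseteq\mathrm{Span}_{\mathcal M}(F_J)$. If $q(J+x)=q(J)$, then also $\mathrm{Span}_{\mathcal N}(J-F)=\mathrm{Span}_{\mathcal N}(J-F_J)$. This gives $x\in\Phi(J)$, a contradiction. $\square$

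### 4.2 Lemmas for the examples

In this subsection $k\ge3$, indices are taken modulo $k$, and $p\ge17$ is a prime. Put $\varepsilon=p^{-1/2}$.

**Lemma 4.3.** *Let $g_1,\dots,g_k$ be linearly independent vectors. For each $i$, let $g'_i$ lie in the linear span of $g_{i+1},\dots,g_{i+d_i}$, where $d_i\ge1$. Let $\emptyset\ne S\subseteq\{1,\dots,k\}$. If the $k$ vectors $g'_i$ $(i\in S)$ and $g_i$ $(i\notin S)$ are linearly independent, then $\sum_{i\in S}d_i\ge k$.*

*Proof.* For $i\in S$, one of $i+1,\dots,i+d_i$ belongs to $S$, since otherwise $g_i'$ is spanned by the vectors $g_j$ with $j\notin S$. So the cyclic distance from $i$ to the next element of $S$ is at most $d_i$. These distances add up to $k$. $\square$

Let $G=SL_k(\mathbb F_p)$. It acts by right multiplication on the linearly independent $k$-tuples $g=(g_1,\dots,g_k)$ of column vectors in any space $\mathbb F_p^n$, and in particular on itself. Let $H_i\le G$ consist of the $p$ operations that add a multiple of $g_{i+1}$ to $g_i$. Let $\sigma\in G$ be given by
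$$g\sigma=(g_2,\dots,g_k,(-1)^{k-1}g_1).$$
Then $\sigma H_i\sigma^{-1}=H_{i+1}$. For a set $I$ of indices, let $H_I$ be the group generated by the $H_i$ with $i\in I$. Taking commutators produces all elementary matrices, so $H_{[1,k]}=G$.

We work with complex functions on $G$, with the inner product given by the uniform probability measure. Define
$$(P_If)(g)=\frac1{|H_I|}\sum_{h\in H_I}f(gh),\qquad (\Sigma f)(g)=f(g\sigma),$$
and write $P_i=P_{\{i\}}$. Each $P_I$ is an orthogonal projection, $\Sigma$ is unitary, and $\Sigma P_I=P_{I+1}\Sigma$.

The next lemma uses the method of angles between invariant subspaces from [7, 10]. We include the short proof.

**Lemma 4.4.** *If $I=\{i_1,\dots,i_m\}$ with distinct $i_1,\dots,i_m$, then $\|P_{i_1}\cdots P_{i_m}-P_I\|\le8k\varepsilon$. Moreover,*
$$\|P_{[1,i]}P_{[2,i+1]}-P_{[1,i+1]}\|\le24k\varepsilon\qquad\text{for }1\le i\le k-1.\tag{4}$$

*Proof.* Put $Q_i=1-P_i$. If $j\ne i\pm1$, then $H_i$ and $H_j$ commute. So $P_i$ and $P_j$ commute, and $Q_iQ_j$ is positive semidefinite.

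If $j=i\pm1$, then $H_i$ and $H_j$ generate the Heisenberg group of order $p^3$. Its irreducible representations have dimension $1$ or $p$. In those of dimension $p$, realized on functions on $\mathbb F_p$, one subgroup acts by translations and the other by multiplication by characters. There $P_i$ and $P_j$ project onto two unit vectors with inner product $\varepsilon$.

Decomposing into irreducible representations, we obtain $\|P_iP_j-P_jP_i\|\le2\varepsilon$. We also see that every eigenvalue of $Q_i+Q_j$ is $0$ or at least $1-\varepsilon$. Hence $(Q_i+Q_j)^2\succeq(1-\varepsilon)(Q_i+Q_j)$, that is,
$$Q_iQ_j+Q_jQ_i\succeq-\varepsilon(Q_i+Q_j).$$

Let $\Delta=\sum_{i\in I}Q_i$. Each index has two neighbours, so $\Delta^2\succeq(1-2\varepsilon)\Delta\succeq\Delta/2$. The kernel of $\Delta$ is the range of $P_I$. Thus $\|(1-P_I)f\|\le2\|\Delta f\|$ for all $f$.

Let $P=P_{i_1}\cdots P_{i_m}$. Moving the factor $P_i$ to the left end changes $P$ by at most $4\varepsilon$ in norm. Since $Q_iP_i=0$, this gives $\|Q_iP\|\le4\varepsilon$. As $P_IP=P_I$, we conclude that
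$$\|P-P_I\|=\|(1-P_I)P\|\le2\|\Delta P\|\le8k\varepsilon.$$

For (4), apply this bound three times. First replace $P_{[2,i+1]}$ by $P_2\cdots P_{i+1}$, and note that $P_{[1,i]}P_2\cdots P_{i+1}=P_{[1,i]}P_{i+1}$. Then replace $P_{[1,i]}$ by $P_1\cdots P_i$. Finally replace $P_1\cdots P_{i+1}$ by $P_{[1,i+1]}$. $\square$

The last lemma is a probabilistic form of the classical argument that bounds the chromatic number of iterated line digraphs [12].

**Lemma 4.5.** *Fix $k\ge3$ and $c\ge1$, and let $p$ be sufficiently large. For every colouring $\chi$ of $G$ with $c$ colours, there are $g\in G$ and $h\in H_1$ with $\chi(gh\sigma)=\chi(g)$.*

*Proof.* Let $f_a$ be the indicator function of colour $a$. For independent uniformly random $g\in G$ and $h\in H_{[1,i]}$, put
$$\pi_i(\chi)=\Pr[\chi(gh\sigma)=\chi(g)]=\sum_a\langle f_a,P_{[1,i]}\Sigma f_a\rangle.$$
We prove the following by downward induction on $i$: for every $c$ there is a $\delta>0$ such that, for all large $p$, every colouring with $c$ colours has $\pi_i(\chi)\ge\delta$. The case $i=1$ gives the lemma. For $i=k$, the elements $g$ and $gh\sigma$ are independent and uniform, so $\delta=1/c$ works.

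Let $i<k$, and let $\delta'$ be the constant for $i+1$ and $2^c$ colours. Put $P=P_{[1,i]}$ and $\eta=\delta'/(4c)$. Define a new colouring by
$$\chi'(g)=\{a:\ (Pf_a)(g)\ge\eta\}.$$
Its indicator functions $f'_b$ satisfy $Pf'_b=f'_b$ and $\sum_b\|f'_b\|^2=1$. By (4), for large $p$,
$$\Pr[\chi'(g\sigma)=\chi'(g)]=\sum_b\langle Pf'_b,\Sigma Pf'_b\rangle=\sum_b\langle f'_b,P_{[1,i]}P_{[2,i+1]}\Sigma f'_b\rangle\ge\delta'-24k\varepsilon\ge\delta'/2.$$

In every coset $gH_{[1,i]}$, the colours outside $\chi'(g)$ occupy a fraction at most $c\eta$. Hence $\Pr[\chi(g\sigma)\notin\chi'(g\sigma)]\le\delta'/4$. So $\chi(g\sigma)\in\chi'(g)$ holds with probability at least $\delta'/4$. It follows that
$$\pi_i(\chi)=\sum_a\langle Pf_a,\Sigma f_a\rangle=\mathbb E_g\big[(Pf_{\chi(g\sigma)})(g)\big]\ge\eta\delta'/4 .\qquad\square$$

## 5 The proofs

### 5.1 Proof of Theorem 3.7

Put $\ell=2k-3$ in the general case and $\ell=0$ in the acyclic case. In both cases the second alternative of (2) reads $r_{\mathcal M}(F)+\varrho(X)\ge\ell+2k-1$.

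We maintain a set $W\subseteq V$ and a packing of $s$-one-arborescences in $D[W+s]$, such that every $u\in W$ receives a common independent set $R_u$ of size $k$. We write $T_e$ for the arborescence with root arc $e$. Initially $W$ and the packing are empty. It suffices to show that $W$ can be enlarged as long as $U=V-W$ is nonempty. Enlarging $W$ in topological order of suitable sets is in the spirit of the induction on strong components in [14].

**Choosing the new vertices.** We take $Y\subseteq U$ and $z\in Y$ such that
$$|\partial_{U-Y}(Y)|\le\ell\qquad\text{and}\qquad|\partial_{Y-Z}(Z)|\ge k\ \text{ for all }\emptyset\ne Z\subseteq Y-z.\tag{5}$$
In general, Lemma 4.1 applied to $D[U]$ provides them. If $D$ is acyclic, let $z$ be a source of $D[U]$ and let $Y=\{z\}$.

**Choosing what they receive.** Let $E$ be the set of the following pairs:

- $(e,e)$, for each root arc $e\in\partial_s(Y)$;
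- $(a,e)$, for each arc $a=uv\in\partial_W(Y)$ and each $e\in R_u$.

We call the first coordinate of a pair its **entry arc** and the second its **label**. We transfer $\mathcal M$ and $\mathcal N$ to $E$: the rank of a set of pairs is the rank of its set of labels. The notation $\mu$, $F_J$, $q$ and $\Phi$ refers to these two matroids on $E$.

For $J\subseteq E$ and $X\subseteq Y$, let $J_X$ be the set of pairs in $J$ whose entry arc has its head in $X$. Call $J$ **linked** if its pairs have distinct entry arcs and
$$|J-J_X|\le|\partial_{Y-X}(X)|\qquad\text{for all }X\text{ with }z\in X\subseteq Y.\tag{6}$$
By Menger's theorem, this says that the entry arcs can be continued inside $Y$ to arc-disjoint paths ending at $z$. Subsets of linked sets are linked.

The next claim is a rainbow theorem in which the choices are constrained by a network. For rainbow theorems with a matroid constraint on the choices, compare [16].

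**Claim 5.1.** *There is a linked common independent set of size $k$.*

*Proof.* Call $J\subseteq E$ **good** if it is linked and $|J|\le\mu(J)+q(J)$. Every linked common independent set is good, including the empty set. Choose a good set $J$ with $\mu(J)$ maximum and, subject to this, with $|J|$ maximum. If $\mu(J)\ge k$, we are done. So assume that $\mu(J)\le k-1$. We first show that
$$x\in\Phi(J)\quad\text{whenever } J+x \text{ is linked}.\tag{7}$$
Suppose that $x\notin\Phi(J)$ and $J+x$ is linked. If $\mu(J+x)>\mu(J)$, then a largest common independent subset of $J+x$ is good and has a larger value of $\mu$. Otherwise $J+x$ is good by Lemma 4.2. Both cases contradict the choice of $J$, which proves (7).

Call a set $X$ with $z\in X\subseteq Y$ **tight** if equality holds in (6), that is, if
$$|\partial_{Y-X}(X)|+|J_X|=|J|.\tag{8}$$
The set $Y$ is tight. The left-hand side of (8) is submodular in $X$, and by (6) it is at least $|J|$ on the sets containing $z$. So the intersection of all tight sets is tight. From now on, $X$ denotes this intersection.

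Let $x\in E$ be a pair whose entry arc has its head in $X$ and is not used by $J$. Since this head lies in every tight set, $J+x$ is linked. By (7), $x\in\Phi(J)$. This has two consequences.

First, every arc $a=uv\in\partial_W(X)$ is the entry arc of a pair in $J$. Otherwise the $k$ pairs $(a,e)$ with $e\in R_u$ would form a common independent subset of $\Phi(J)$, although $\mu(J)<k$. Hence $|\partial_W(X)|\le|J_X|$. By (5), (8) and the goodness of $J$,
$$\varrho(X)\le|\partial_{U-Y}(Y)|+|\partial_{Y-X}(X)|+|\partial_W(X)|\le\ell+|J|\le\ell+\mu(J)+q(J).\tag{9}$$

Second, $(e,e)\in\Phi(J)$ for every $e\in\partial_s(X)$. Indeed, either $(e,e)\in J$, or $J$ does not use the entry arc $e$. Let $F$ be the set of arcs $e\in\partial_s(X)$ with $(e,e)\in\mathrm{Span}_{\mathcal M}(F_J)$. Then
$$r_{\mathcal M}(F)\le\mu(J)-q(J)\qquad\text{and}\qquad r_{\mathcal N}(\partial_s(X)-F)\le q(J).$$
Together with (9), this gives
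$$r_{\mathcal M}(F)+r_{\mathcal N}(\partial_s(X)-F)\le k-1\qquad\text{and}\qquad r_{\mathcal M}(F)+\varrho(X)\le\ell+2\mu(J)\le\ell+2k-2.$$
So $(X,F)$ violates both alternatives of (2), a contradiction. $\square$

**Extending the packing.** Let $I=\{(a_1,e_1),\dots,(a_k,e_k)\}$ be given by Claim 5.1, and let $v_i$ be the head of $a_i$. Every $\emptyset\ne Z\subseteq Y$ satisfies
$$|I_Z|+|\partial_{Y-Z}(Z)|\ge k.$$
This follows from (6) if $z\in Z$, and from (5) otherwise.

Apply Theorem 3.1 to $D[Y]$ together with a new root and one new arc from it to each of $v_1,\dots,v_k$. Each of the $k$ arborescences obtained uses exactly one new arc. So $D[Y]$ has arc-disjoint spanning arborescences $B_1,\dots,B_k$, where $B_i$ is rooted at $v_i$.

If $a_i$ is a root arc, then $a_i=e_i$ has not been used before, and we let $T_{e_i}$ consist of $a_i$ and $B_i$. Otherwise the tail of $a_i$ belongs to $T_{e_i}$, and we add $a_i$ and $B_i$ to $T_{e_i}$.

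The labels $e_i$ are distinct because $I$ is independent, so we obtain $s$-one-arborescences. They are arc-disjoint, because the $a_i$ are distinct and no arc with its head in $Y$ has been used before. Every vertex of $Y$ receives the common independent set $\{e_1,\dots,e_k\}$, and nothing changes at the vertices of $W$. So we may replace $W$ by $W\cup Y$. $\square$

### 5.2 Proofs of Theorem 3.8 and the corollaries

*Proof of Theorem 3.8.* Replace each root arc $e$ by $k$ parallel arcs $e^1,\dots,e^k$. Let $\mathcal M'$ be obtained from $\mathcal M$ by replacing each element by these parallel copies. Let the rank of a set in $\mathcal N$ be the number of different superscripts in it.

We check (2) for $\mathcal M'$ and $\mathcal N$. Suppose that the first alternative fails for $(X,F)$. Then some superscript $i$ does not occur on the root arcs that enter $X$ and lie outside $F$. So $F$ contains $e^i$ for every original root arc $e$ entering $X$. Hence $r_{\mathcal M'}(F)$ is the $\mathcal M$-rank of these original arcs, and it is less than $k$. The second alternative now follows from (3).

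Take the packing given by Theorem 3.7. Every vertex receives exactly one arc with each superscript. So, for each $i$, the arborescences whose root arc has superscript $i$ are vertex-disjoint apart from $s$, and their union is a spanning $s$-arborescence.

No two copies of a root arc $e$ are both used. Otherwise the head of $e$ would receive both, and they are dependent in $\mathcal M'$. Replacing each used copy by the original arc gives the required packing. $\square$

*Proof of Corollary 3.9.* The upper bound was shown in Section 2. Since $\lambda\ge1$, every vertex remains reachable from $s$ after deleting the root arcs that are loops of $\mathcal M$. Hence $\nu(D,\mathcal M)\ge1$. For larger values, apply Theorem 3.8 with $k=\lfloor\lambda/4\rfloor+1$, or with $k=\lceil\lambda/2\rceil$ in the acyclic case. $\square$

*Proof of Corollary 3.10.* Consider such a packing of $m$ spanning arborescences, a pair $(X,F)$, and the $m$ paths of the packing to some vertex of $X$. At most $r_{\mathcal M}(F)$ of the paths start in $F$. Each of the others contains an arc of $\partial(X)-F$, and these arcs are distinct and independent in $\mathcal L$. Hence $m\le\lambda'$.

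Taking $X=V$ and $F=\partial(V)$ shows that $\mathcal M$ has rank at least $\lambda'$. Its truncation to rank $\lambda'$ satisfies the condition of Theorem 3.4. Let $A'$ be the arc set of the packing given by that theorem. Then $A'$ is independent in $\mathcal L$. In $(V+s,A')$, every vertex is reached by $\lambda'$ arc-disjoint paths with independent first arcs. Now apply Corollary 3.9 to $(V+s,A')$. $\square$

*Proof of Corollary 3.11.* Let $F\subseteq\partial_s(X)$ with $X\neq\emptyset$. The set $\partial_s(X)$ contains a common independent set of size at least $5k-5-\varrho(X)$. Hence
$$r_{\mathcal M}(F)+r_{\mathcal N}(\partial_s(X)-F)+\varrho(X)\ge5k-5.$$
If the first alternative of (2) fails, then the middle term is at most $k-1$, and so the second alternative holds. $\square$

### 5.3 Proof of Theorem 3.12

In both constructions the root arcs are represented by vectors over $\mathbb F_p$, where $p$ is a sufficiently large prime. The matroid $\mathcal M$ is given by linear independence. The digraph contains no arcs other than those described.

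**Part (a).** For each $g\in G$, take a vertex $v_g$ entered by $k$ root arcs, represented by the columns $g_1,\dots,g_k$. For each $g\in G$ and $h\in H_1$, take a vertex $w_{g,h}$ entered by $k-1$ arcs from $v_g$ and by $k-2$ arcs from $v_{gh\sigma}$. A nonempty set $X\subseteq V$ either contains some $v_g$, and then $r_{\mathcal M}(\partial_s(X))=k$, or it does not, and then $\varrho(X)\ge2k-3$.

Suppose that there is an $\mathcal M$-based packing of at most $t$ arborescences. The $k$ root arcs entering $v_g$ belong to $k$ different arborescences, and these are the only arborescences containing $v_g$. Colour $g$ by the sequence of their indices, in the order of the columns. This uses at most $t^k$ colours. By Lemma 4.5, some $g$ and $g'=gh\sigma$ with $h\in H_1$ have the same colour.

The vertex $w_{g,h}$ lies in $k$ arborescences, each of which contains $v_g$ or $v_{g'}$. So these are the $k$ arborescences listed in the common colour. From the $i$th of them, $w_{g,h}$ receives $g_i$ or $g'_i$, according to the tail of the arc used. Let $S$ be the set of indices $i$ for which this tail is $v_{g'}$. The numbers of arcs entering $w_{g,h}$ force $1\le|S|\le k-2$.

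For some $\alpha\in\mathbb F_p$ we have
$$g'=(g_2,\dots,g_k,\pm(g_1+\alpha g_2)).$$
Lemma 4.3 applies with $d_k=2$ and $d_i=1$ for $i\neq k$. It gives $|S|+1\ge k$, a contradiction.

**Part (b).** Put $n=\lfloor3k/2\rfloor-2$, so that $n\ge k$. For each ordered basis $b$ of $\mathbb F_p^n$, take a vertex $v_b$ entered by $n$ root arcs, represented by the vectors of $b$. For each ordered pair $(b,b')$ of distinct ordered bases, take a vertex $w_{b,b'}$ entered by $k-1$ arcs from $v_b$ and by $\lfloor k/2\rfloor-1$ arcs from $v_{b'}$. The same case distinction as in (a) shows that $\lambda(D,\mathcal M)=n$.

Suppose that $T_1,\dots,T_k$ is an $\mathcal M$-independent packing of spanning $s$-arborescences. Let $\tau(b)$ be the $k$-tuple of vectors that $v_b$ receives from $T_1,\dots,T_k$, in this order. It is obtained from $b$ by selecting $k$ positions in some order.

One such selection is used by a fraction at least $1/n!$ of the ordered bases. For a fixed selection, all independent $k$-tuples arise from equally many ordered bases. Hence the tuples $\tau(b)$ form a fraction at least $1/n!$ of all independent $k$-tuples.

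The group $G$ acts freely on the independent $k$-tuples. So the tuples $\tau(b)$ have density at least $1/n!$ in some orbit. Identify this orbit with $G$, and let $f$ be their indicator function on it. By Lemma 4.4, for large $p$,
$$\langle f,P_1P_2\cdots P_k\Sigma f\rangle\ge(1/n!)^2-8k\varepsilon>0 .$$
Therefore there are $b$, $b'$ and $h_i\in H_i$ such that $g=\tau(b)$ and $g'=\tau(b')$ satisfy $g'=gh_1\cdots h_k\sigma$.

For $i<k$, the $i$th vector of $gh_1\cdots h_k$ lies in the span of $g_i$ and $g_{i+1}$. The last vector lies in the span of $g_k$, $g_1$ and $g_2$. Thus $g$ and $g'$ are as in Lemma 4.3, with $d_{k-1}=3$ and $d_i=2$ otherwise. In particular $g'_1\ne g_1$, so $b\ne b'$.

Let $S$ be the set of indices $i$ such that $T_i$ enters $w_{b,b'}$ from $v_{b'}$. Then $1\le|S|\le\lfloor k/2\rfloor-1$. The vectors received by $w_{b,b'}$ are independent, so Lemma 4.3 gives $2|S|+1\ge k$. This is a contradiction. Hence $\nu(D,\mathcal M)\le k-1\le2(n+1)/3$. $\square$

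## 6 Algorithmic aspects

The proof of Theorem 3.7 is constructive, and it does not require condition (2) to be tested in advance. We may assume that $k\le|\partial(V)|$, since otherwise $X=V$ and $F=\emptyset$ violate (2). The set $W$ is enlarged at most $|V|$ times, and each round has three steps.

To find $Y$ and $z$, start with $Y=U$. For each $z\in Y$, look for a deficient subset of $Y-z$ by maximum flow computations. If there is none for some $z$, stop. Otherwise the sets found have empty intersection. Discard sets until the family is minimal with this property. The proof of Lemma 4.1 then gives a proper subset of $Y$ of in-degree at most $2k-3$, and we continue with that subset.

To find the set $I$, start with $J=\emptyset$. The value $\mu(J)$, a largest common independent subset of $J$ and the largest cover $F_J$ can be computed by matroid intersection [8] and submodular function minimization [21]. Linkedness is tested by a maximum flow computation. While $\mu(J)<k$ and some $x\notin\Phi(J)$ keeps $J+x$ linked, add $x$ to $J$. If this increases $\mu(J)$, replace $J$ by a largest common independent subset.

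The set $J$ stays good, so $|J|\le2\mu(J)$. Hence there are $O(k^2)$ additions. If the process stops with $\mu(J)<k$, then (7) holds. The smallest tight set, which is again found by a flow computation, then yields a pair violating (2).

Finally, the arborescences $B_i$ are found by Lovász's algorithm [20] for Theorem 3.1.

To approximate $\nu(D,\mathcal M)$ when $\lambda(D,\mathcal M)\geq 1$, first find one spanning arborescence as in the proof of Corollary 3.9. Then run the algorithm on the instance built in the proof of Theorem 3.8, for $k=2,3,\dots$, until it returns a violating pair. At that point we have $k-1$ arborescences, and a set $X$ showing that $\lambda(D,\mathcal M)\le4k-5$. We have proved the following.

**Theorem 6.1.** *For matroids given by independence oracles, there is a polynomial algorithm that finds either the packing of Theorem 3.7 or a pair $(X,F)$ violating (2). If $\lambda(D,\mathcal M)\ge1$, then an $\mathcal M$-independent packing of more than $\lambda(D,\mathcal M)/4$ spanning $s$-arborescences can be found in polynomial time. In particular, the NP-hard problem of maximizing the number of such arborescences has a $4$-approximation algorithm.* $\square$

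## 7 Concluding remarks

### 7.1 A variant for acyclic digraphs

In acyclic digraphs, the conjecture of Bérczi and Frank becomes true if every non-root arc is doubled. To see this, suppose that $\mathcal M$ has rank $k$ and that (1) holds before the doubling. Process the vertices in topological order.

At a vertex $v$, let $I$ be a base of $\partial_s(v)$, and put $j=k-|I|$. After the doubling, at least $2j$ non-root arcs enter $v$. The tail of each of them receives $j$ root arcs that are independent in $\mathcal M/I$ and belong to different arborescences.

If $j\ge1$, apply Theorem 3.6 to pairs consisting of a root arc and the index of its arborescence. It shows that $j$ different arborescences can be extended to $v$ along distinct arcs, so that $v$ receives a base of $\mathcal M/I$. The other $k-j$ arborescences enter $v$ through the arcs of $I$.

Thus the condition
$$\varrho(X)\ge C\,\big(k-r_{\mathcal M}(\partial_s(X))\big)\qquad\text{for all }\emptyset\ne X\subseteq V\tag{10}$$
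with $C=2$ guarantees an $\mathcal M$-based packing of spanning $s$-arborescences in acyclic digraphs. By Theorem 3.12(a), no constant $C<2$ does so for all ranks.

### 7.2 Open questions

The constants in our general bounds do not match. The worst ratio $\nu/\lambda$, for large $\lambda$, lies between $1/4$ and $2/3$. For $k\ge3$, the best constant in (3) lies between $2k-2$ and $4k-4$. We do not know whether the acyclic value $2k-1$ suffices in all digraphs.

We also do not know whether (10), with some absolute constant $C$, is sufficient in digraphs with directed cycles. Theorem 3.8 does not answer this, because it requires large in-degree even from sets whose root arcs nearly contain a base.
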